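# The Complexity of Mixed Variable Mesh Adaptive Direct Search on Incommensurable Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** The mixed variable mesh adaptive direct search (MV-MADS) algorithm allows each category to have its own mesh generating matrix. When these matrices are incommensurable, the iterates need not lie on a lattice, and the counting argument behind simple decrease is unavailable. We study the number of iterations needed to bring the mesh size below $\delta$, for problems with $n$ bounded continuous variables and meshes centered at the incumbent. If the matrix entries lie in a number field of degree $e$, this number is polynomial in $1/\delta$ on every problem definable in an o-minimal structure, with an exponent that does not depend on the objective or the constraints. The exponent can be very large. For every real number field of degree $e\ge2$, there are matrices over that field and problems, linear in each category, on which polling takes at least $\delta^{-e^{\lfloor n/2\rfloor-1}}$ iterations. A common lattice would give $O(\delta^{-n})$ with the same update rule. Finally, for a real tuple $\theta$, polynomial bounds hold for all matrices over $\mathbb Q[\theta]$ and all semialgebraic families of problems exactly when $\theta$ has finite Diophantine type.

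**Keywords** mesh adaptive direct search, mixed variables, derivative-free optimization, worst-case complexity, o-minimal structures, Diophantine approximation

## 1 Introduction

In this paper, we bound the cost of direct search with simple decrease when the iterates do not lie on a lattice. We also identify the arithmetic condition under which this cost is polynomial. The question arises from the MV-MADS algorithm of Abramson, Audet, Chrissis and Walston [1].

A point $x=(x^c,x^d)$ has a continuous part $x^c\in\mathbb R^n$ and a category $x^d\in\Omega^d=\{1,\dots,i_{\max}\}$. We consider the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega=\bigcup_{i\in\Omega^d}\Omega^c(i)\times\{i\}. \tag{1}$$

Constraints are handled through the barrier objective $f_\Omega$, which equals $f$ on $\Omega$ and $\infty$ elsewhere.

Pattern search [20] and MADS [5] accept any decrease in $f_\Omega$, however small. Their analysis rests on a count: while the mesh size is at least $\delta$, the iterates lie on one lattice, which has finitely many points in a bounded set. For an integer mesh update factor, the count gives $O(\delta^{-n})$ iterations. The same argument underlies mixed variable pattern search [4].

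In MV-MADS, each category $i$ has its own generating matrix $G^i$, and the mesh refinement property is taken over in [1] from the earlier theory. However, a run that changes category moves in the group $\sum_iG^i\mathbb Z^n$. Already for $G^1=1$ and $G^2=\sqrt2$, this group is dense.

The known ways of dispensing with a lattice change the algorithm. Sufficient decrease [15] leads to complexity bounds for smooth functions [21]. Adaptive direct search [3] excludes balls around earlier trial points. Audet [2] showed by examples that several hypotheses of the lattice theory cannot simply be dropped. The recent CatMADS algorithm [6] uses one mesh for all categories. We know of no earlier complexity bound for simple decrease on incommensurable meshes.

We keep simple decrease and assume instead that the problem is *tame*, that is, definable in an o-minimal structure [11, 14]. This covers problems described by polynomials, exponentials, logarithms and finitely many case distinctions. No continuity or constraint qualification is needed.

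Let $K(\delta)$ be the number of iterations before the mesh size falls below $\delta$. For bounded feasible regions and meshes centered at the incumbent, we prove the following. The exponents are stated here for an integer update factor.

1. If the entries of the $G^i$ generate a number field of degree $e$, then $K(\delta)=O(\delta^{-\kappa})$ on every tame problem, where $\kappa$ depends only on $n$ and $e$. On piecewise linear problems, one can take $\kappa=2(2n^2e)^n$ (Theorem 9).
2. One irrational number in the matrices can raise the worst-case exponent from at most $n$ to at least $2^{\lfloor n/2\rfloor-1}$. A field of degree $e\ge 2$ can raise it to $e^{\lfloor n/2\rfloor-1}$. The examples are linear in each category, use no search step, and work for every poll order (Theorem 10).
3. Polynomial bounds hold for all matrices over $\mathbb Q[\theta]$ and all semialgebraic families of problems if and only if $\theta$ has finite type in the sense of Definition 1 (Theorem 11). Almost every $\theta$ has finite type.

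The upper bounds use the determinant method of Bombieri and Pila [8] and the parametrization theorem of Pila and Wilkie [19]. Algebraic points near definable sets were studied with these tools by Habegger [13]. What we add is an induction showing that a long descent sequence must concentrate on algebraic sets of lower and lower dimension. The lower bound runs a smaller instance forward and backward, as in the Klee–Minty cube [16]. Its repeated squaring of a counter recalls Lipton's construction for vector addition systems [17].

Section 2 states the algorithm. Section 3 develops the two constructions and proves the main results, and Section 4 lists what remains open.

**Notation.** All norms are maximum norms. A point is *within $\eta$* of a set if some point of the set is at distance at most $\eta$ from it. We write $\mathrm{cl}(S)$ for the closure of $S$, and $\mathrm{frac}(\alpha)\in[0,1)$ for the fractional part of $\alpha$.

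## 2 MV-MADS with Several Meshes

Each category $i$ has a nonsingular matrix $G^i\in\mathbb R^{n\times n}$. At iteration $k$, with incumbent $x_k$ and mesh size $\Delta_k$, the mesh is

$$M_k=\bigcup_{i=1}^{i_{\max}}\left(x_k^c+\Delta_kG^i\mathbb Z^n\right)\times\Omega^d. \tag{2}$$

The frame around a point $y$ is

$$P_k(y)=\{(y^c+\Delta_kd,\;y^d):d\in D_k(y)\},$$

where $D_k(y)$ is a finite positive spanning subset of $G^{y^d}\mathbb Z^n$. The further conditions that MADS places on frames are not needed for our upper bounds. The user supplies a finite set $\mathcal N(x_k)$ of discrete neighbors.

The mesh update is governed by a rational number $\tau>1$ and integers $w^-\le-1$ and $w^+\ge0$:

$$\Delta_{k+1}=\tau^{w_k}\Delta_k,\qquad w_k\in\begin{cases}\{0,\dots,w^+\}&\text{after a successful iteration,}\\ \{w^-,\dots,-1\}&\text{otherwise.}\end{cases} \tag{3}$$

The algorithm is given in Figure 1.

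> 0. INITIALIZATION: Choose $x_0$ and $\Delta_0$, and set $k=0$.
> 1. SEARCH step: Evaluate $f_\Omega$ at finitely many points of $M_k$, possibly none. If one improves on $x_k$, go to Step 4.
> 2. POLL step: Look for a point of $P_k(x_k)\cup\mathcal N(x_k)$ that improves on $x_k$. If there is one, go to Step 4.
> 3. EXTENDED POLL step: Start from each $y\in\mathcal N(x_k)$ with $f_\Omega(y)<f(x_k)+\xi_k$, where $\xi_k>0$ is a given trigger. Repeatedly replace $y$ by a better point of $P_k(y)$, until $y$ improves on $x_k$ or $P_k(y)$ contains no better point.
> 4. PARAMETER UPDATE: If an improving point was found, the iteration is successful and that point is $x_{k+1}$. Otherwise $x_{k+1}=x_k$. Apply (3), increase $k$, and return to Step 1.

**Fig. 1** MV-MADS with meshes centered at the incumbent

The quantity that we study is

$$K(\delta)=\min\{k:\Delta_k<\delta\},\qquad 0<\delta\le1.$$

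The mesh (2) is centered at the incumbent, as in [4], whereas [1] allows any earlier trial point as a center. Some restriction of this kind is necessary. Take $G^1=1$, $G^2=\sqrt2$ and mesh size one. One SEARCH step could place an auxiliary point at $x_0^c+z_1$, and the next could move from there by $z_2\sqrt2$, for any integers $z_1,z_2$. This permits infinitely many improvements of a linear function on an interval.

## 3 Complexity Results

After some preliminaries, we bound the length of abstract descent sequences and construct problems with very long ones. The main results then follow.

### 3.1 Preliminaries

A family of subsets of $\mathbb R^n$ is *definable* if its members are fibers of one set definable in a fixed o-minimal expansion of the real field. It is *semialgebraic* if that set is semialgebraic. It is *polyhedral* if, for some $p$, each member is a Boolean combination of at most $p$ closed half-spaces. Adding all translates and dilates of the members changes none of these properties, and we do so without comment.

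We make the following assumptions.

- A1. $f_\Omega(x_0)<\infty$, $\Delta_0=1$, and $\Omega^c(i)\subseteq[0,1]^n$ for every $i$.
- A2. $\mathcal N(x_k)\subseteq M_k$ for every $k$.
- A3. All sublevel sets $\{y\in\mathbb R^n:f_\Omega(y,i)<t\}$, for $i\in\Omega^d$ and $t\in\mathbb R$, belong to a given family $\mathcal E$.

A single tame problem satisfies A3 with a definable $\mathcal E$, and so does a whole definable family of problems. Positive constants written $c$ or $C$, with or without indices, may depend on the fixed data of the algorithm and on the families of sets involved. They never depend on $\delta$, on the individual problem, or on the choices made during a run.

We use three facts about definable sets. The first two are in [11, Chapters 3 and 4]. The third is the parametrization theorem of [19], in the form of [7, Theorem 1.3].

- F1. The members of a definable family have a uniformly bounded number of connected components.
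- F2. A definable set has dimension less than $j$ if and only if each of its projections onto $j$ coordinates has empty interior. A nonempty definable set $S$ satisfies $\dim(\mathrm{cl}(S)\setminus S)<\dim S$.
- F3. Given a definable family of subsets of $[-1,1]^j$ with empty interior, and $r\ge1$, every member is covered by the images of a uniformly bounded number of $C^r$ maps $(0,1)^{j-1}\to\mathbb R^j$ whose partial derivatives of order at most $r$ are bounded by one.

**Definition 1** *A finite tuple $\theta$ of real numbers has* finite type *if, for every $\sigma\ge1$, there are $c_\sigma>0$ and $a_\sigma\ge0$ such that*

$$|P(\theta)|\ge c_\sigma\Lambda^{-a_\sigma} \tag{4}$$

*whenever $\Lambda\ge1$, $P$ is an integer polynomial of degree at most $\sigma$ with coefficients bounded by $\Lambda$, and $P(\theta)\neq0$.*

A single number fails to have finite type exactly when it is a $U$-number in Mahler's classification [9, 18].

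If $\mathbb Q(\theta)$ has degree $e$, then (4) holds with $a_\sigma=e-1$. Indeed, a fixed integer multiple of $P(\theta)$ is an algebraic integer whose conjugates are $O(\Lambda)$ and have a nonzero integer product.

Almost every tuple has finite type. On a bounded box, the set where a nonzero $P$ of degree at most $\sigma$ satisfies $|P|<\varepsilon$ has measure $O(\varepsilon^{1/\sigma})$ [10], and the Borel–Cantelli lemma applies. Finally, if $\theta$ has finite type, then so does every finite tuple from $\mathbb Q[\theta]$.

The upper bounds are proved in three cases at once.

- (P) $\mathcal E$ is polyhedral and $\mathbb Q(\theta)$ has finite degree $e$.
- (S) $\mathcal E$ is semialgebraic and $\theta$ has finite type.
- (T) $\mathcal E$ is definable and $\mathbb Q(\theta)$ has finite degree $e$.

### 3.2 Descent Sequences off a Lattice

For $\Lambda\ge1$, let $L(\Lambda)$ be the set of vectors in $\mathbb R^n$ whose coordinates are integer linear forms in $\theta$ with coefficients bounded by $\Lambda$. The first lemma turns approximate incidence with a low-dimensional set into exact incidence.

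**Lemma 2** *Let $1\le j\le n$, and let $\mathcal B$ be a family of sets of dimension less than $j$. In case (P), assume that each member lies in a uniformly bounded number of affine subspaces of dimension less than $j$. In cases (S) and (T), assume that $\mathcal B$ is semialgebraic and definable, respectively. Let $\varepsilon=0$ in cases (P) and (S), and let $\varepsilon>0$ in case (T).*

*Then there are constants $a\ge1$, $c$ and $C$, and a semialgebraic family $\mathcal Y'$ of sets of dimension less than $j$, with the following property. For all $B\in\mathcal B$ and $\Lambda\ge1$, the points of $L(\Lambda)$ within $c\Lambda^{-a}$ of $B$ are covered by at most $C\Lambda^\varepsilon$ members of $\mathcal Y'$.*

*In case (P), one can take $a=ne$, and $\mathcal Y'$ consists of affine subspaces. In case (T), $a$ depends only on $n$, $e$ and $\varepsilon$.*

**Proof.** Choose $C_0\ge1$ so that the cube $C_0\Lambda[-1,1]^n$ contains every point within $1$ of $L(\Lambda)$. Fix a projection $\pi$ onto $j$ coordinates, and let $\eta\le1$. For each $x\in L(\Lambda)$ within $\eta$ of $B$, call $\pi(x)/(C_0\Lambda)$ a *reduced point*. The reduced points lie in $[-1,1]^j$ and are within $\eta$ of

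$$Z=\frac{1}{C_0\Lambda}\,\pi\left(B\cap C_0\Lambda[-1,1]^n\right).$$

By F2, the set $Z$ has empty interior.

It suffices to cover the reduced points, for each $\pi$, by $O(\Lambda^{\varepsilon'})$ algebraic hypersurfaces of bounded degree $b$, where $\varepsilon'=2^{-n}\varepsilon$. To see this, choose one hypersurface for each $\pi$ and intersect the corresponding cylinders in $\mathbb R^n$. There are $O(\Lambda^\varepsilon)$ such intersections, and they have dimension less than $j$ by F2. They belong to one semialgebraic family, and they are affine if $b=1$.

Let $\mu=\binom{b+j}{j}$ be the number of monomials of degree at most $b$ in $j$ variables. Let $\sigma\le b\mu$ be the sum of their degrees. Given $\mu$ reduced points, let $V$ be the determinant of the matrix of these monomials evaluated at these points. A set of reduced points on which every such $V$ vanishes lies on one hypersurface of degree at most $b$.

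The number $(C_0\Lambda)^\sigma V$ is the value at $\theta$ of an integer polynomial of degree at most $\sigma$ with coefficients $O(\Lambda^\sigma)$. Hence (4) gives

$$V=0\quad\text{or}\quad|V|\ge c_1\Lambda^{-(a_\sigma+1)\sigma}. \tag{5}$$

*Case (S).* The sets $Z$ form a semialgebraic family and have empty interior. Each therefore lies in the zero set of a nonzero polynomial whose degree is at most some fixed $b$. Normalize its coefficient vector to have norm one. The polynomial is then $O(\eta)$ at every reduced point, so the monomial matrix maps a unit vector to a vector of size $O(\eta)$. The entries of this matrix are bounded, and so $V=O(\eta)$. For $\eta=c\Lambda^{-(a_\sigma+1)\sigma}$ with $c$ small, (5) forces $V=0$. One hypersurface suffices.

*Case (P).* The set $Z$ lies in boundedly many hyperplanes. Apply the preceding argument to the reduced points within $\eta$ of each of them, with $b=1$ and $\sigma=j$. Here $(a_\sigma+1)\sigma=je\le ne$.

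*Case (T).* If $j=1$, then $Z$ has boundedly many points by F1, and the argument of case (P) applies. Otherwise, put $m=j-1$ and $r=b\lceil2em/\varepsilon'\rceil$. Since $\mu\ge b^{m+1}/j!$, we can choose $b$, depending only on $j$, $e$ and $\varepsilon'$, so that $r^m\le\mu/2$.

Cover $Z$ by the maps of F3, and divide $(0,1)^m$ into $O(h^{-m})$ cubes of side at most $h$, where $h^r=\eta$. Consider reduced points within $\eta$ of the image of one cube under one map. By Taylor's theorem, each monomial agrees at these points, up to $O(\eta)$, with a bounded polynomial of degree less than $r$ in the $m$ parameters. Such polynomials span a space of dimension at most $r^m$.

The monomial matrix is thus the sum of a bounded matrix of rank at most $\mu/2$ and a matrix with entries $O(\eta)$. Expanding the determinant column by column gives $V=O(\eta^{\mu/2})$.

Take $\eta=c\Lambda^{-2eb}$ with $c$ small. The lower bound in (5) is at least $c_1\Lambda^{-eb\mu}$, so $V=0$. Each pair of a map and a cube therefore needs one hypersurface. The total number is

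$$O(h^{-m})=O(\Lambda^{2ebm/r})=O(\Lambda^{\varepsilon'}).\qquad\blacksquare$$

The next definition retains the two properties of a run that we need.

**Definition 3** *Let $H\ge1$, and let $A\subset\mathbb Z$ be finite. A sequence $(x_k)_{k\in A}$ in $\mathbb R^n$ is an $H$-*chain *if the following hold.*

1. *For $k<l$ in $A$, we have $\|x_l-x_k\|\le H$ and $x_l-x_k\in L(H(l-k))$.*
2. *For every integer $t$ with $\min A\le t<\max A$, some $E\in\mathcal E$ contains all $x_k$ with $k>t$ and no $x_k$ with $k\le t$.*

The points of a chain are distinct. A subsequence of an $H$-chain, with its original indices, is again an $H$-chain.

**Proposition 4** *Let $\mathcal Y$ be a semialgebraic family of sets of dimension at most $j$, consisting of affine subspaces in case (P). There are constants $C$ and $\kappa_j\ge1$ with the following property. Suppose that an $H$-chain lies on a member of $\mathcal Y$, that $A$ lies in an interval of $T$ consecutive integers, and that $|A|\ge\rho T$ with $0<\rho\le1$. Then*

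$$T\le C(H/\rho)^{\kappa_j}.$$

*In case (T), $\kappa_j$ depends only on $j$, $n$ and $e$. In case (P), $\kappa_j+1\le2(2n^2e)^j$.*

**Proof.** Put $X=H/\rho$ and use induction on $j$. If $j=0$, then $|A|$ is bounded by F1, and $\kappa_0=1$ works.

Let $j\ge1$. For $Y\in\mathcal Y$ and $E\in\mathcal E$, define

$$B(Y,E)=Y\cap\mathrm{cl}(Y\cap E)\cap\mathrm{cl}(Y\setminus E).$$

This set has dimension less than $j$ by F2. Every connected subset of $Y$ that meets both $E$ and its complement meets $B(Y,E)$. In case (P), the set $B(Y,E)$ lies in boundedly many proper affine subspaces of $Y$. Lemma 2 therefore applies to the family of all these sets and their translates.

In case (T), the exponent $\kappa_{j-1}$ is known before any family is chosen, and we apply the lemma with $\varepsilon=1/(2\kappa_{j-1})$. In the other cases, $\varepsilon=0$. Let $a$, $c$ and $\mathcal Y'$ be given by the lemma, and let $\kappa_{j-1}$ be the exponent for $\mathcal Y'$.

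By (4), after decreasing $c\le1$ and ensuring that $a\ge a_1$, every nonzero vector of $L(\Lambda)$ has norm greater than $c\Lambda^{-a}$. In case (P), we still have $a=ne$. Set

$$\beta=\begin{cases}\kappa_{j-1}&\text{if }\varepsilon=0,\\2\kappa_{j-1}+1&\text{if }\varepsilon>0,\end{cases}\qquad \ell=\lceil C_1X^\beta\rceil,\qquad\Lambda=H\ell,\qquad\eta=c\Lambda^{-a},$$

where $C_1\ge1$ is fixed below.

Let the chain lie on $Y$. Cover it by at most $(2H/\eta)^n$ cubes of side $\eta$. Call each connected component of the intersection of $Y$ with one of these cubes a *piece*. By F1, the number $W$ of pieces is $O((H/\eta)^n)$. Assign each $k\in A$ to one piece containing $x_k$. We claim that

$$T\le\ell+2W/\rho. \tag{6}$$

Suppose not. Call $k$ *returning* if a later index is assigned to the same piece. All but at most $W$ indices are returning, so at least $\rho T/2$ are. Cover the interval by at most $2T/\ell$ windows of $\ell$ consecutive integers. Some window contains a set $A'$ of at least $\rho\ell/4$ returning indices.

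Let $k\in A'$, and let $l>k$ be assigned to the same piece. Then $0<\|x_l-x_k\|\le\eta$, so $x_l-x_k\notin L(\Lambda)$. Hence $l$ lies beyond the window.

Choose $E$ as in Definition 3, with $t$ the last integer of the window. For every $k\in A'$, the piece assigned to $k$ meets both $E$ and its complement. Consequently, all points $x_k$ with $k\in A'$ are within $\eta$ of the single set $B(Y,E)$.

Translate so that one of these points is the origin. They then all belong to $L(\Lambda)$. By Lemma 2, one member of $\mathcal Y'$ contains at least $c_2\rho\Lambda^{-\varepsilon}\ell$ of them, where $c_2\le 1$. The induction hypothesis, applied within the window, gives

$$\ell\le C_2\left(X(H\ell)^\varepsilon\right)^{\kappa_{j-1}}.$$

Since $H\le X$, this implies $\ell\le C_3X^\beta$, where $C_3$ does not depend on $C_1$. Choosing $C_1>C_3$ gives a contradiction and proves (6).

Now $\Lambda=O(X^{\beta+1})$ and $H^n/\rho\le X^n$. Thus (6) proves the proposition with

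$$\kappa_j=n+na(\beta+1).$$

In case (T), this number depends only on $j$, $n$ and $e$. In case (P),

$$\kappa_j+1=n+1+n^2e(\kappa_{j-1}+1)\le2n^2e(\kappa_{j-1}+1).\qquad\blacksquare$$

### 3.3 Problems with Long Forced Runs

Fix real numbers $\alpha_1,\dots,\alpha_m$ and an integer $R\ge1$, and let

$$\Gamma=\tfrac12\mathbb Z+\alpha_1\mathbb Z+\dots+\alpha_m\mathbb Z.$$

We write points of $\mathbb R^n$ as $(t,w)$ with $t\in\mathbb R$, and call the $n-1$ coordinates of $w$ *registers*.

**Definition 5** *A* system *in dimension $n\ge2$ consists of a finite undirected graph of categories and, for each category $i$,*

- *a slope $g^i\in(\Gamma\cap[0,1))^{n-1}$ with first entry $1/2$, and an orientation $\omega_i\in\{-1,1\}$;*
- *a closed convex polyhedron $\Omega_i\subseteq[0,R]\times[0,1]^{n-1}$, and an affine function $\Phi_i$.*

*A* state *is a triple $(t,w,i)$ with $(t,w)\in\Omega_i$, $t\in\mathbb Z$, and no register in $\Gamma$. Its* progress *is $\Phi=\Phi_i(t,w)$. Two states are joined by a* tick *if they have the form $(t,w,i)$ and $(t+1,\,w+g^i \bmod 1,\,i)$. They are joined by a* switch *if they have the form $(t,w,i)$ and $(t,w,i')$, with $i$ and $i'$ adjacent.*

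**Definition 6** *A* track *is a connected component of the graph of states that is a finite simple path $z_0,z_1,\dots$ with two properties. The progress lies in $(0,1)$ and increases strictly along the path. Every tick in category $i$, traversed in this direction, changes $t$ by $\omega_i$.*

The *basic system* has dimension two and one category, with slope $1/2$, orientation $1$, polyhedron $[0,R]\times[0,1]$ and progress $(t+1)/(R+2)$. It has a track with $R$ ticks.

The next lemma uses a track as a clock while a register is advanced by a very small amount. During that operation, a second register holds the old value, so that progress can still be measured by an affine function.

**Lemma 7** *Suppose that a system in dimension $n$ has a track with $Q\ge1$ ticks. Let $q\in\mathbb Z^m$ satisfy $\|q\|\le Q$ and*

$$\eta:=\mathrm{frac}(q_1\alpha_1+\dots+q_m\alpha_m)>0,$$

*and let $N$ be a positive integer with $N\eta<1$. Then some system in dimension $n+2$ has a track with at least $2NQ$ ticks.*

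*Its categories, slopes and orientations depend only on those of the given system and on $\alpha_1,\dots,\alpha_m$. The number of inequalities defining each of its polyhedra is bounded in terms of $n$ and the corresponding bound for the given system.*

**Proof.** Add two registers $u,v\in[0,1]$. We arrange $S=4m+1$ *trips* in a cycle, each with a rate and a length.

- The first $2m$ trips act on $u$. For each $l$, one has rate $\alpha_l$ and length $\max(q_l,0)$, and another has rate $-\alpha_l$ and length $\max(-q_l,0)$.
- The next $2m$ trips act on $v$, with the same rates and lengths.
- The last trip has rate zero and length $Q$.

For each trip, let $z^*$ be the first state of the old track at which the number of ticks traversed equals the length of the trip. A trip consists of four stages: a forward leg, a gate at $z^*$, a backward leg, and a gate at $z_0$. Number the stages $s=0,\dots,4S-1$, cyclically.

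*Legs.* A leg $s$ has one category $(s,i)$ for each old category $i$, with the old adjacencies. Its polyhedron is the product of $[0,1]^2$ with the part of $\Omega_i$ on which $\Phi_i\le\Phi(z^*)$. The old registers keep their slopes.

On a forward leg with rate $\gamma$, the register acted on has slope $\mathrm{frac}(\omega_i\gamma)$. All other slopes of $u$ and $v$ are zero. The orientation is $\omega_i$ on a forward leg and $-\omega_i$ on a backward leg.

*Gates.* A gate $s$ at an old state $z$ of category $i$ is a single category, adjacent to $(s-1,i)$ and $(s+1,i)$. Its polyhedron fixes all old coordinates at their values in $z$. It has slope $(1/2,0,\dots,0)$ and orientation $1$. No tick is possible in a gate, because $t$ is fixed.

Choose $w_0\notin\Gamma$ with $0<w_0<1-N\eta$. Start in stage $0$, above $z_0$, with $u=v=w_0$.

Within a leg, each edge of the old track between $z_0$ and $z^*$ lifts to exactly one edge at each lifted endpoint. There are no other edges within the leg at these states. A gate can be entered only above its own old state. Thus every state in the component of the starting state has exactly two neighbors.

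Following this component, each trip goes from $z_0$ to $z^*$ and back. On the way out, every tick adds the rate of the trip, modulo one, to the register acted on. On the way back, $u$ and $v$ do not change. A full cycle therefore adds $\eta$ to both $u$ and $v$, modulo one.

Define

$$y=\begin{cases}(v-w_0)/\eta&\text{in the first }2m\text{ trips,}\\(u-w_0)/\eta-1&\text{in the other trips,}\end{cases}\qquad \varphi=\begin{cases}\Phi&\text{on forward legs,}\\1-\Phi&\text{on backward legs,}\\1/2&\text{on gates.}\end{cases}$$

The register used to define $y$ is always at rest. Number the cycles $0,\dots,N-1$. Because $w_0+N\eta<1$, the value of $y$ throughout each of these cycles is the number of that cycle. Hence

$$\Phi'=\frac1N\left(y+\frac{s+\varphi}{4S}\right)$$

is affine in each category, lies in $(0,1)$, and increases strictly during these $N$ cycles.

The state preceding the starting state has $y=-1$, so $\Phi'<0$ there. The state following the last of these cycles has $y=N$, so $\Phi'>1$ there. Adding the constraints $0\le\Phi'\le1$ to every polyhedron cuts the component down to exactly these $N$ cycles.

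The result is a track with progress $\Phi'$. The last trip of each cycle contributes $2Q$ ticks. The remaining assertions are clear from the construction. ∎

We now show that MV-MADS cannot leave a track or skip any part of it.

**Lemma 8** *Let $\tau\ge2$ be an integer, let $w^-=-1$, and let $\delta=1/R$, where $R$ is a power of $\tau$. Given a system with a track of $Q$ ticks, set*

$$G^i=\begin{pmatrix}1&0\\g^i&I\end{pmatrix},\qquad D^i=G^i\left(\{-1,0,1\}^n\setminus\{0\}\right). \tag{7}$$

*Let $\Omega^c(i)=\delta\Omega_i$ and $f(x^c,i)=-\Phi_i(x^c/\delta)$. Let $\mathcal N(x)$ consist of $x$ and the feasible points that have the same continuous part and an adjacent category.*

*Start at the point corresponding to $z_0$ with $\Delta_0=1$, use no SEARCH step, and poll with $D^i$ in category $i$. Then $K(\delta)\ge Q$, for every poll order, every trigger and every $w^+$.*

**Proof.** Use the scaled coordinates $x^c/\delta$, and consider a state of the track. All its registers lie in $(0,1)$. A poll direction has the form $(\zeta,\zeta g^i+\zeta')$, where $\zeta$ and the entries of $\zeta'$ belong to $\{-1,0,1\}$.

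Suppose that $\Delta_k=\delta$. A direction with $\zeta=0$ changes some register by one and is infeasible. For each $\zeta=\pm1$, exactly one $\zeta'$ keeps all registers in $[0,1]$. The feasible poll points are therefore exactly those given by ticks, and the neighbors other than the incumbent are those given by switches. Unless the track has ended, its next state is the only improving point, and the POLL step succeeds.

Suppose that $\Delta_k>\delta$, so that $\Delta_k\ge2\delta$. A direction with $\zeta\ne0$ changes the first register by at least one, because its slope is $1/2$. A direction with $\zeta=0$ changes some register by at least two. All poll points are thus infeasible, and the same is true in the EXTENDED POLL step. The iteration either makes a forward switch or divides the mesh size by $\tau$.

It follows that the mesh size stays at least $\delta$ until the track ends. Each tick takes one iteration. ∎

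### 3.4 Main Results

We prove three theorems: the upper bounds, the lower bound on their exponents, and the characterization of polynomial complexity. Write $\tau=\tau_1/\tau_2$ in lowest terms, and put $\chi=\log\tau_1/\log\tau$. Note that $\chi=1$ when $\tau$ is an integer.

**Theorem 9** *Let $\theta$ be the tuple of all entries of $G^1,\dots,G^{i_{\max}}$. In each of the cases (P), (S) and (T), there are constants $C$ and $\kappa$ such that every run satisfying A1–A3 obeys*

$$K(\delta)\le C\delta^{-\chi\kappa}\qquad\text{for all }0<\delta\le1.$$

*In case (T), $\kappa$ depends only on $n$ and $e$. In case (P), one can take $\kappa=2(2n^2e)^n$.*

**Proof.** Consider the iterations that precede the first one with $\Delta_k<\delta$. An extended poll from a given neighbor stays in one category and on one translated lattice. It therefore has $O(\delta^{-n})$ poll centers, and every iteration terminates.

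Let $y_0,\dots,y_{T-1}$ be the distinct incumbents in any finite initial part of this portion of the run. Each difference $y_{l+1}^c-y_l^c$ is a sum of at most two vectors $\tau^\nu G^iz$ with $z\in\mathbb Z^n$ and $\tau^\nu\ge\delta$. Two are needed when a move to a neighbor is followed by an extended poll.

Each of these vectors is a difference of two points of $[0,1]^n$. Thus $\|\tau^\nu z\|=O(1)$. If $z\ne0$, it follows that $-J\le\nu\le J_0$, where $J=\lfloor\log_\tau(1/\delta)\rfloor$ and $J_0\ge0$ is a constant integer.

Put $\lambda=\tau_1^J\tau_2^{J_0}=O(\delta^{-\chi})$. Then $\lambda\tau^\nu z$ is an integer vector of norm $O(\lambda)$. Hence, for some $H\ge\lambda$ with $H=O(\lambda)$,

$$\lambda(y_{l+1}^c-y_l^c)\in L(H)\qquad\text{for every }l.$$

Let $A$ be the set of indices $l$ for which $y_l$ has the most frequent category, so that $|A|\ge T/i_{\max}$. The values $f(y_l)$ decrease strictly. Dilated sublevel sets therefore provide the sets required in Definition 3, and $(\lambda y_l^c)_{l\in A}$ is an $H$-chain. Proposition 4, with $\mathcal Y=\{\mathbb R^n\}$, gives $T=O(\delta^{-\chi\kappa_n})$.

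This bounds the number of successful iterations. By (3), the number of unsuccessful ones is at most $w^+T+J+1$. ∎

If all entries are rational, the points $\lambda y_l^c$ lie on a translate of one fixed lattice, and direct counting gives $K(\delta)=O(\delta^{-\chi n})$. The next result shows how much is lost without that lattice.

**Theorem 10** *Let $e\ge2$ and $n\ge4$, and let $1,\alpha_1,\dots,\alpha_{e-1}$ be linearly independent over $\mathbb Q$. Let $\tau\ge2$ be an integer, and let $w^-=-1$. There are a fixed set of categories, fixed matrices and poll sets of the form (7) with entries in $\mathbb Q+\sum_l\mathbb Q\alpha_l$, and an integer $p$, with the following property.*

*For every $\delta=\tau^{-J}$ with $J\in\{0,1,2,\dots\}$, there are a problem and a starting point satisfying A1 and A2 such that*

1. *in each category, the objective is affine and the feasible set is given by at most $p$ linear inequalities;*
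2. *discrete neighbors differ only in their category;*
3. *every run with these poll sets and no SEARCH step satisfies*

$$K(\delta)\ge\delta^{-e^{\lfloor n/2\rfloor-1}}.$$

**Proof.** Put $m=e-1$ and $R=1/\delta$. Suppose that we have a track with $Q$ ticks.

The $(Q+1)^m$ numbers $\sum_lq_l\alpha_l$ with $q\in\{0,\dots,Q\}^m$ are distinct modulo one. Two of them are at distance at most $(Q+1)^{-m}$ on the circle. Their difference, with a suitable sign, gives a vector $q$ with

$$\|q\|\le Q,\qquad 0<\mathrm{frac}\Big(\sum_lq_l\alpha_l\Big)\le(Q+1)^{-m}.$$

Lemma 7, with $N=Q^m$, now gives a track with at least $Q^e$ ticks in two more dimensions.

Start from the basic system and repeat this step $\lfloor n/2\rfloor-1$ times. If $n$ is odd, add one register with slope zero. By Lemma 7, the categories, the slopes and the bound on the number of inequalities do not depend on $R$. Lemma 8 completes the proof. ∎

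The sublevel sets of all these problems belong to one polyhedral family. Taking $1,\alpha_1,\dots,\alpha_{e-1}$ to be a basis of a real number field, we can compare the last two theorems. For an integer $\tau$, $w^-=-1$, $n\ge4$ and $e\ge2$, the best exponent valid for all matrices over that field and all polyhedral families lies between

$$e^{\lfloor n/2\rfloor-1}\qquad\text{and}\qquad2(2n^2e)^n.$$

Its logarithm is therefore of order $n\log e$ whenever $e\ge n$.

**Theorem 11** *Let $\theta$ be a finite tuple of real numbers, let $\tau\ge2$ be an integer, and let $w^-=-1$. The following are equivalent.*

1. *The tuple $\theta$ has finite type.*
2. *For every $n$, every finite list of generating matrices with entries in $\mathbb Q[\theta]$, and every semialgebraic family $\mathcal E$, there are $C$ and $\kappa$ such that $K(\delta)\le C\delta^{-\kappa}$ for all runs satisfying A1–A3 and all $\delta\in(0,1]$.*
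3. *Statement 2 holds for $n=4$ and polyhedral families.*

**Proof.** If statement 1 holds, the tuple of matrix entries has finite type, and statement 2 is case (S) of Theorem 9. Statement 2 clearly implies statement 3.

Suppose that (4) fails in some degree $\sigma$, whatever the constants. Let $\alpha_1,\dots,\alpha_m$ be the values at $\theta$ of the nonconstant monomials of degree at most $\sigma$. One application of Lemma 7 to the basic system, together with (7), determines fixed matrices over $\mathbb Q[\theta]$ in dimension four and a fixed polyhedral family.

Let $C\ge2$ and $\kappa\ge1$ be arbitrary. There are $\Lambda\ge1$ and an integer polynomial $P$, of degree at most $\sigma$ and with coefficients bounded by $\Lambda$, such that

$$0<\eta:=P(\theta)<C^{-1}(\tau\Lambda)^{-\kappa}.$$

Here we have replaced $P$ by $-P$ if necessary. Let $q$ be the vector of nonconstant coefficients of $P$, so that $\mathrm{frac}(\sum_lq_l\alpha_l)=\eta$. Let $R$ be a power of $\tau$ with $\Lambda\le R\le\tau\Lambda$.

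Apply Lemma 7 with $Q=R$ and $N=\lceil1/\eta\rceil-1\ge1/(2\eta)$. By Lemma 8, the resulting problem has

$$K(1/R)\ge2NR\ge1/\eta>CR^\kappa.$$

Thus statement 3 fails. ∎

**Remark 12** Under the hypotheses of Theorem 9, $\liminf_k\Delta_k=0$. This is the property from which the stationarity analysis of [1] starts.

The bound also has a finite-time meaning. Iteration $k=K(\delta)-1$ is unsuccessful and has $\Delta_k=O(\delta)$, so no discrete neighbor improves on $x_k$. Suppose, in addition, that each category has a fixed poll set, that the poll points at $x_k$ are feasible, and that $f$ has a Lipschitz gradient in the continuous variables. The standard estimate for unsuccessful polls [15] then gives $\|\nabla f(x_k)\|=O(\delta)$.

**Remark 13** Outside the EXTENDED POLL step, the proof of Theorem 9 uses only that accepted points lie in $M_k$. Every nonzero algebraic vector is a column of a nonsingular algebraic matrix. The polynomial bound therefore also applies to continuous direct search with simple decrease and update rule (3), on a bounded tame problem, with any finite set of algebraic directions. Normalized integer directions are one example.

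## 4 Concluding Remarks

On bounded tame problems, algebraic mesh data keep simple decrease polynomial in $1/\delta$, with an exponent independent of the problem. The common lattice nevertheless matters a great deal. With it, the exponent is at most $n$ for an integer update factor. Without it, the exponent can be exponential in $n$, even when each category carries a linear program. For transcendental data and semialgebraic problems, Definition 1 separates polynomial from superpolynomial worst-case cost.

Several questions remain. The exponents in Theorems 9 and 10 are not matched exactly, and the exponent that our proof gives in case (T) is much larger than in case (P). The examples of Theorem 10 use $3^n-1$ poll directions and a number of categories exponential in $n$, and we have not tried to reduce either. Finally, we do not know whether Theorem 11 extends from semialgebraic families to all definable ones.
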